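# The Breakdown Point of Local Search in Robust Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

High-breakdown regression estimators minimize nonconvex objectives and are usually computed by local search. We determine how much adaptive corruption of the responses such an objective can withstand before it acquires spurious local minima, for Gaussian covariates and $n\ge Cd$ samples. The answer is $\alpha_1\approx0.239$, the breakdown point of $\ell_1$ regression. Above $\alpha_1$, a single attack creates a trap, arbitrarily far from the true parameter, for every objective that is monotone in the residuals in a weak sense. This class includes least trimmed squares, least median of squares, S-estimators, and the Tukey, Andrews and $\ell_p$ losses with $p\le2$. Small-step methods do not escape by using momentum or a re-centred prior. The bound is attained by an objective whose global minimizer has breakdown point $1/2$. We also find the exact breakdown points of the hard thresholding algorithms TORRENT, CRR and CORALS. All three equal the same constant, about $0.122$.

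## 1 Introduction

Regression methods that survive corrupted data are needed throughout statistics and machine learning. The most robust ones minimize a nonconvex function of the residuals. A standard example is robust least-squares regression, also called least trimmed squares (LTS) [23]. Given covariates $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$, responses $y$ and a corruption index $k$, it solves
$$\min_{w\in\mathbb R^d,\ |S|=n-k}\ \sum_{i\in S}(y_i-x_i^Tw)^2.\tag{1}$$
The global minimizer tolerates any corruption fraction $\alpha<1/2$. In practice (1) is solved by local search, so the relevant question is how much corruption its *local* minimizers tolerate. Hawkins and Olive [14] stressed that the computed estimator can be far less robust than the theoretical one.

Under an oblivious adversarial attack (OAA), the corruptions are chosen without seeing the data, and local methods work well. Bhatia et al. [2] proved that the hard thresholding algorithm CRR is consistent, and Suggala et al. [24] allowed $\alpha$ to approach 1. Nonconvex M-estimators are known to have benign landscapes under independent noise [19, 20] and under light contamination [28].

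Under an adaptive adversarial attack (AAA), the opponent sees everything. TORRENT [1] is guaranteed to tolerate $\alpha<1/65$, and a reweighted least-squares method [21] about $0.19$. For Gaussian covariates, Dwork et al. [7] and Karmalkar and Price [17] showed that $\ell_1$ regression has breakdown point exactly
$$\alpha_1=\Pr\big(|Z|>\sqrt{2\log2}\big)\approx0.239,\qquad Z\sim\mathcal N(0,1).$$
See [8, 15] for fixed designs. Global $\ell_p$ minimization approaches $1/2$ as $p\to0$ [17, 26], which suggests that a well-chosen nonconvex objective might beat $\ell_1$. Sum-of-squares methods handle larger fractions with polynomially many samples [16, 22], and optimal error rates are studied in [5].

Fan, Ng and Hu [10] proposed improving an existing local method by wrapping it. Their framework REWRAP, which builds on the TRIP algorithm [9], repeatedly adds a Gaussian prior centred at the last estimate. Applied to CRR it gives CORALS, which they relate to momentum gradient descent, and it raises their guarantee from $0.6\%$ to $1\%$. These figures come from sufficient conditions. They leave open whether the true breakdown point changes, and how far any combination of objective, prior and momentum can take local search.

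We address both questions. Our main tool is an attack that does not depend on the objective. Its outliers outweigh the clean points at every residual level separately, so on an entire hyperplane every loss pushes away from the true parameter.

Two ingredients are borrowed. Balancing moments conditionally on the response comes from statistical query lower bounds [4, 6]. Comparing distributions after adding Gaussian noise is Birnbaum's peakedness argument [3]. The resulting barrier resembles the overlap gaps of Gamarnik and Zadik [11].

**Contribution:** The main result, Theorem 2, shows that above $\alpha_1$ one attack gives all admissible objectives spurious local minima at once, behind a barrier of constant relative height. To our knowledge, failure at this threshold was previously known only for $\ell_1$ and related convex losses. Theorem 1 shows that small-step methods started from least squares stay on the wrong side, even with momentum, priors and a changing loss. Theorem 3 gives an objective with the optimal local breakdown point $\alpha_1$ and the optimal global one, $1/2$. Theorem 4 gives the exact phase diagram of hard thresholding and shows that the prior in CORALS does not improve it.

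**Paper Organization:** Section 2 gives the definitions. Section 3 describes the attack and the optimal objective. Section 4 states the main theorems, Section 5 evaluates the thresholds, and Section 6 concludes. The proofs are in the appendices.

## 2 Problem Formulation

The covariates $x_i\sim\mathcal N(0,I_d)$ are independent, $d\ge2$, and
$$y=X^Tw^*+b^*+\epsilon,\qquad\|b^*\|_0\le k^*=\lfloor\alpha n\rfloor .$$
The noise $\epsilon$ is arbitrary, and $b^*$ may depend on $X$, $w^*$ and $\epsilon$. We write $r(w)=y-X^Tw$ and $\bar\epsilon=\|\epsilon\|_2/\sqrt n$. Let $p$ be the density of $|Z|$, and define $q$ by $\Pr(|Z|>q(x))=x$. Then $\int_0^\alpha q<\int_\alpha^1q$ exactly when $\alpha<\alpha_1$.

Constants $C,c>0$ may depend on fixed parameters such as $\alpha$, but never on $n$ or $d$. *With high probability* (w.h.p.) means with probability at least $1-e^{-cn}$ whenever $n\ge Cd$.

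**Definition 1 (Breakdown points).** An objective $F:\mathbb R^n\to\mathbb R$ *tolerates $\alpha$ locally* if w.h.p., for all $w^*,\epsilon,b^*$, every local minimizer of $F(r(w))$ satisfies $\|w-w^*\|\le C\bar\epsilon$. The supremum of such $\alpha$ is its *local breakdown point*. The *global breakdown point* uses global minimizers instead. For an iterative algorithm, we require $\limsup_t\|w^t-w^*\|\le C\bar\epsilon$.

Fix any $\eta\in(0,1/2)$. Let $|r|_{(1)}\le\dots\le|r|_{(n)}$ be the sorted absolute residuals, and let $Q_m(r)=\sum_{i\le m}|r|_{(i)}^2$.

**Definition 2 (Admissible objective).** Write $r\preceq r'$ if
$$|r|_{(i)}\le|r'|_{(i)}\ \text{ for all } i\le(1-\eta)n,\qquad\text{and}\qquad Q_m(r)\le Q_m(r')\ \text{ for all } m\le n.$$
An objective $F$ is *admissible* if $r\preceq r'$ implies $F(r)\le F(r')$.

This is a finite-sample variant of the residual admissibility of Yohai and Zamar [27]. It requires no smoothness, and it covers two large families and all their nondecreasing combinations.

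- **Nondecreasing functions of the smallest $(1-\eta)n$ sorted absolute residuals.** Least median of squares is an example.
- **Symmetric, nondecreasing, quasi-concave functions of $(r_1^2,\dots,r_n^2)$.** These are monotone in $(Q_m)_m$ by weak majorization [18, Chapter 3]. Examples are LTS and every M-estimator $\sum_i\rho(r_i)$ with even $\rho$ and nonnegative, nonincreasing weight $\rho'(x)/x$ on $x>0$. This includes Huber, Tukey, Andrews, Cauchy and $\ell_p$ with $p\le2$, at any scale, as well as the corresponding S-estimators.

## 3 Methodology

Section 3.1 constructs the attack, Section 3.2 the optimal objective, and Section 3.3 examines momentum and priors.

### 3.1 An Attack on All Objectives

Let $\alpha>\alpha_1$. Choose $z_0\in(1,\sqrt{2\log2})$ with $\alpha':=\Pr(|Z|>z_0)<\alpha$, and put
$$\theta=\frac{2p(z_0)-p(0)}{z_0}>0,\qquad g(x)=\frac{xp(x)+\theta}{p(z_0)}\quad(0\le x\le z_0).$$
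Since $\int_0^{z_0}xp(x)\,dx=p(0)-p(z_0)$, the function $g$ is a probability density.

For a scale $L>0$, we use normalized parameters $u$ and responses $\tilde y$:
$$w=w^*+L(u-e_1),\qquad y_i=x_i^T(w^*-Le_1)+L\tilde y_i .$$
The true parameter is $u=e_1$, and $r_i(w)=L(\tilde y_i-x_i^Tu)$. With $z_i=x_{i1}$, a clean point has $\tilde y_i=z_i+\epsilon_i/L$.

> **Algorithm 1: The wall attack**
>
> **Input:** the data, a scale $L$, anchors $\bar u^j=\sigma_je_2$ for $j=1,\dots,J$ (possibly none), and a probability $\omega$.
>
> For each $i$ independently:
> 1. Select at most one anchor, each with probability $\omega$. If anchor $j$ is selected, set $\tilde y_i=x_i^T\bar u^j$.
> 2. Otherwise, if $|z_i|>z_0$, draw $U_i\sim g$ and set $\tilde y_i=-\operatorname{sign}(z_i)U_i$.
> 3. Otherwise leave the point clean.

Without anchors and noise, $(z_i,\tilde y_i)$ is distributed as $(Z,Y)$, where $Y=Z$ if $|Z|\le z_0$ and $Y=-\operatorname{sign}(Z)U$ otherwise. Since $\mathbb E[|Z|;|Z|>z_0]=p(z_0)$, every locally bounded odd function $\psi$ satisfies
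$$\mathbb E[Z\psi(Y)]=-\theta\int_0^{z_0}\psi .\tag{2}$$

For $\psi=\rho'$, the left side is the population force at $u=0$ in the direction of the true parameter. It is nonpositive for every loss that is nondecreasing in $|r|$. Moving within the hyperplane $u_1=0$ only convolves $\psi$ with a Gaussian, which keeps it odd and nonnegative on $[0,\infty)$. The whole hyperplane is therefore a one-way wall.

The anchors handle a finite-sample issue. An objective may be very sensitive to the smallest $O(d)$ residuals, which population calculations do not control.

### 3.2 An Optimal Objective

For a constant $\nu>0$, define
$$F_\nu(r)=\min_{|S|\ge n/2}\ e^{-\nu|S|/n}\sum_{i\in S}|r_i|.$$
This combines least trimmed absolute deviations [13] with a data-dependent trimming level, in the spirit of [12]. It is symmetric, nondecreasing and concave in the squared residuals, so it is admissible.

> **Algorithm 2: One round of alternating minimization**
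>
> **Input:** the data and any starting point $w$.
> 1. Sort the residuals $r(w)$ to find a set $S$ attaining $F_\nu(r(w))$.
> 2. Return a minimizer $w^+$ of $\sum_{i\in S}|y_i-x_i^Tw^+|$.

### 3.3 Relationship Between the Attack and Momentum Gradient Descent

Let $\Psi_K$ be the set of odd functions $\psi$ that are nonnegative on $[0,\infty)$, have total variation at most 1, and satisfy $\int_0^1\psi\ge1/K$. Up to normalization and for suitable $K$, it contains the $\ell_1$, Huber, Tukey, Andrews and hard thresholding influence functions at scales comparable to $L$. Put
$$f_\psi(u)=\frac1n\sum_i\psi(\tilde y_i-x_i^Tu)\,x_i.$$
We consider two iterations:
$$u^{t+1}=u^t+\mu(u^t-u^{t-1})+hf_{\psi_t}(u^t),\qquad 0\le\mu<1,\quad u^{-1}=u^0,\tag{3}$$
$$u^{t+1}=u^t+hf_{\psi_t}(u^{t+1}).\tag{4}$$
Iteration (3) is momentum gradient descent. Equation (4) is the stationarity condition of a REWRAP step for an M-estimator with an isotropic prior. For (4), set $\mu=0$ below.

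**Theorem 1.** *Let $\alpha>\alpha_1$, $K\ge2$ and $\epsilon=0$. There is $\delta\in(0,1/2)$ such that w.h.p. Algorithm 1 without anchors changes at most $\alpha n$ responses and has the following property. Start (3) or (4) at the least-squares estimate, with $0<h\le\delta(1-\mu)^2$ and with $\psi_t\in\Psi_K$ chosen in any way. Then, as long as the iterates remain in the ball $\|u\|\le K$, they satisfy $u_1^t\le\delta$, and hence $\|w^t-w^*\|\ge L/2$.*

The loss may change at every step, so the theorem also covers schedules that move gradually from a convex loss to a nonconvex one.

## 4 Theoretical Analysis

Our main theorem needs no gradients, and its constants do not depend on the objective. In normalized coordinates, define the trap and its wall by
$$\mathcal T=\{u:u_1<\delta,\ \|u\|<72\},\qquad\mathcal W=\{u:\delta\le u_1\le2\delta\}\cup\{u:\|u\|\ge72\}.$$
We use the same symbols for the corresponding sets of parameters $w$.

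**Theorem 2.** *Let $\alpha>\alpha_1$ and $\eta\in(0,1/2)$. There are $\delta\in(0,1/4)$ and $\gamma>0$ such that the following holds w.h.p. For every $w^*$, every $\epsilon$ and every $L>C\|\epsilon\|_\infty$, there is a corruption of at most $\alpha n$ responses under which each $w\in\mathcal W$ has an anchor $w'\in\mathcal T$ with*
$$(1+\gamma)\,r(w')\preceq r(w).$$

**Corollary 1.** *Let $\alpha>\alpha_1$.*

*(a) Under this corruption, every lower semicontinuous admissible objective, even one chosen after seeing the corrupted data, has a local minimizer at distance at least $L/2$ from $w^*$. Its local breakdown point is therefore at most $\alpha_1$.*

*(b) Fix an admissible $F$, the parameter $w^*$, and a starting point $w^0$ with $D=\|w^0-w^*\|>C\|\epsilon\|_\infty$. W.h.p. there is a corruption of at most $\alpha n$ responses such that every sequence starting at $w^0$ with*
$$\|w^{t+1}-w^t\|\le cD\quad\text{and}\quad F(r(w^t))<F\big((1+\gamma)r(w^0)\big)\quad\text{for all }t$$
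*stays at distance at least $cD$ from $w^*$.*

For a homogeneous objective, part (b) allows the search to climb by a constant factor. The next theorem shows that $\alpha_1$ is sharp, and that attaining it costs no global robustness.

**Theorem 3.** *For every $\nu>0$, the global breakdown point of $F_\nu$ is $1/2$. For every $\alpha<\alpha_1$ and all sufficiently large constants $\nu$, w.h.p. Algorithm 2 returns $w^+$ with $\|w^+-w^*\|\le C\bar\epsilon$, from every starting point and under every attack. In particular, $F_\nu$ tolerates $\alpha$ locally.*

We now turn to hard thresholding. Let $HT_k$ keep the $k$ entries of largest magnitude, and let $A=XX^T$. All three algorithms below start from least squares.

- **TORRENT** [1] refits least squares on the $n-k$ smallest residuals.
- **CRR** [2] sets $w^{t+1}=A^{-1}X(y-HT_k(r(w^t)))$.
- **CORALS** [10] alternately minimizes $\|y-b-X^Tw\|^2+(w-w^t)^TM(w-w^t)$ over $w$ and $k$-sparse $b$, starting from $b=0$. It then sets $w^{t+1}=A^{-1}X(y-b)$. We take the inner tolerance to be zero, so $b$ is any accumulation point of the inner loop.

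Let $k=\lfloor\kappa n\rfloor$, where $0<\alpha\le\kappa\le1/2$ and $\alpha<1/2$. With $\Delta=\kappa-\alpha$, define
$$\Gamma(\alpha,\kappa)=\min_{0\le a\le\beta\le\alpha}\left\{\int_{\kappa+\beta}^1q^2-q(a+\beta+\Delta)\left(\int_0^aq+\int_{a+\beta+\Delta}^{2\beta+\Delta}q\right)\right\}.\tag{5}$$
The subtracted term is taken to be $0$ when $\beta=0$, which makes the expression continuous.

**Theorem 4.** *(a) If $\Gamma(\alpha,\kappa)>0$, then LTS tolerates $\alpha$ locally. TORRENT, CRR, and CORALS with $M=\tau I$ for any $0<\tau\le n/2$ also tolerate $\alpha$, from any starting point.*

*(b) If $\Gamma(\alpha,\kappa)<0$, then w.h.p., for all $w^*$, $\epsilon$ and $L>C\|\epsilon\|_\infty$, some corruption of at most $\alpha n$ responses makes $w^*-Le_1$ a strict local minimizer of LTS. TORRENT, CRR, and CORALS with any $M\succeq0$ all return this point.*

The range in (a) contains the value $\tau=0.049n$ recommended in [10]. Throughout that range the prior leaves the breakdown point unchanged, and no choice of $M$ increases it. All proofs are in Appendix C.

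## 5 Numerical Values

This section evaluates (5); it reports no simulations. We use the identities
$$\int_0^xq=p(q(x)),\qquad\int_x^1q^2=1-x-q(x)p(q(x)).$$

The function $\Gamma(\alpha,\alpha)$ is continuous and strictly decreasing. At $\alpha=0.1$, the first term in (5) is at least $0.350$, while the subtracted term is at most $q(\beta)p(q(\beta))\le0.340$. At $\alpha=\beta=0.122$ and $a=0.074$, the two terms are $0.2844$ and $0.2853$. Hence $\Gamma(\alpha,\alpha)$ has a unique zero $\alpha_{HT}\in(0.1,0.122)$. Numerical evaluation places it just below $0.122$, and places the sign change of $\Gamma(\alpha,1/2)$ near $0.037$.

| Method | Earlier guarantee | Breakdown point |
|---|---|---|
| TORRENT, $k=k^*$ | $1/65$ [1] | $\alpha_{HT}\approx0.122$ |
| CRR, $k=k^*$ | $0.006$ [10] | $\alpha_{HT}$ |
| CORALS, $k=k^*$, $\tau\le n/2$ | $0.01$ [10] | $\alpha_{HT}$ |
| LTS, $k=\lfloor n/2\rfloor$ (local) | | $\approx0.037$ |
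| Best admissible objective (local) | at least $\alpha_1$ [7] | $\alpha_1\approx0.239$ |

## 6 Conclusion

Against adaptive corruption of a Gaussian regression problem, no admissible objective has a higher local breakdown point than $\ell_1$. Hard thresholding reaches about half of that value, with or without an iteratively adjusted prior.

The lower bounds concern landscapes and small-step search. They do not exclude algorithms that make long jumps or use higher moments, such as [16, 22]. Non-Gaussian designs remain open, as does Theorem 4(a) for $\tau>n/2$.

## Appendix A. Guarantees for the Gaussian Design

We use two standard facts [25]. For every $\zeta>0$, each holds w.h.p.

- **(VC)** For i.i.d. points from any distribution on $\mathbb R^{d+1}$, the empirical measure of every intersection of two half-spaces is within $\zeta$ of its probability.
- **(SV)** $(1-\zeta)nI\preceq XX^T\preceq(1+\zeta)nI$.

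Below, $o(1)$ is a quantity that can be made uniformly as small as desired by decreasing $\zeta$ and increasing $C$, and $o(n)=n\cdot o(1)$.

**Lemma 1.** *For every $\zeta>0$, w.h.p. the following holds for all unit vectors $v$. Let $z=X^Tv$, and let $\hat z$ have the signs of $z$ and magnitude $q(i/n)$ at the position of the $i$-th largest $|z_j|$. Then $\|z-\hat z\|\le\zeta\sqrt n$.*

*Proof.* Take any sequence of designs and unit vectors for which $n\to\infty$ and (VC), (SV) hold with tolerances tending to zero. The decreasing rearrangements of $|z|$, viewed as functions on $(0,1)$, converge pointwise to $q$. Their $L^2$ norms converge to $\|q\|_{L^2}=1$, so they converge in $L^2$. The step functions $q(\lceil nx\rceil/n)$ also converge to $q$ in $L^2$. Hence (VC) and (SV), with a small enough tolerance and large $n$, imply the claim. ∎

In particular, for every index set $I$ of size $\beta n$ and every unit $v$,
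$$\int_{1-\beta}^1q-o(1)\le\frac1n\sum_{i\in I}|x_i^Tv|\le\int_0^\beta q+o(1).\tag{6}$$

## Appendix B. Properties of the Attack

The variable $Y$ is symmetric and supported on $[-z_0,z_0]$, where its density is continuous and positive. Let $B$ bound the density of $|Y|$. Let $x\sim\mathcal N(0,I_d)$ have first coordinate $Z$, and let $\xi$ be an independent standard Gaussian. Define
$$P_u(\lambda)=\Pr(|Y-x^Tu|\le\lambda),\qquad H_\sigma(\lambda)=\Pr(|Y-\sigma\xi|\le\lambda)\le B\lambda .$$

**Lemma 2.** *There are $\delta\in(0,1/4)$ and $\gamma_0\in(0,1]$ such that $|Y-sZ|$ stochastically dominates $(1+\gamma_0)|Y|$ for every $s\in[\delta,2\delta]$.*

*Proof.* Let $0<s\le1/2$ and $D_s(\lambda)=\Pr(|Y|\le\lambda)-\Pr(|Y-sZ|\le\lambda)$. The variable $|Y-sZ|$ equals $(1-s)|Z|$ on clean points and $U+s|Z|$ on outliers. So for $0<\lambda\le z_0$,
$$D_s(\lambda)\ge\Pr\big(|Z|>z_0,\ \lambda-s|Z|<U\le\lambda\big)-\frac{s\lambda p(\lambda)}{1-s}.$$

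Since $g\ge\theta$ and $z_0>1$, the first term is at least $\alpha'\theta\min(\lambda,s)$. The second is at most $2s\lambda$. Put $\lambda_0=\alpha'\theta/4$. For $\lambda,s\le\lambda_0$ we obtain $D_s(\lambda)\ge\frac12\alpha'\theta\min(\lambda,s)$.

For $\lambda\in[\lambda_0,z_0]$, the first term divided by $s$ tends to $p(z_0)g(\lambda)=\lambda p(\lambda)+\theta$ as $s\to0$. The convergence is uniform in $\lambda$, by dominated convergence and uniform continuity of $g$. Hence $D_s(\lambda)\ge\theta s/2$ for small $s$.

Fix $\delta$ so that both bounds hold for $s\le2\delta$. For $s\ge\delta$ and $\lambda\in(z_0,2z_0]$, we have $D_s(\lambda)\ge\Pr(\delta|Z|>2z_0)>0$. Altogether, there is $c_1>0$ with $D_s(\lambda)\ge c_1\lambda$ for all $s\in[\delta,2\delta]$ and $\lambda\le2z_0$.

Take $\gamma_0=\min(1,c_1/B)$. For $\lambda\le2z_0$,
$$\Pr(|Y-sZ|\le\lambda)\le\Pr(|Y|\le\lambda)-B\gamma_0\lambda\le\Pr\big((1+\gamma_0)|Y|\le\lambda\big).$$
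For larger $\lambda$, the right side equals 1. ∎

Put $R=72/(1+\gamma_0)$.

**Lemma 3.** *For every $u\in\mathcal W$ there is $\sigma\in[0,R]$ such that $P_u((1+\gamma_0)\lambda)\le H_\sigma(\lambda)$ for all $\lambda\ge0$.*

*Proof.* Write $x^Tu=sZ+\sigma'\xi$, where $s=u_1$ and $s^2+\sigma'^2=\|u\|^2$.

Suppose $s\in[\delta,2\delta]$ and $\|u\|<72$. The map $y\mapsto\Pr(|y-\sigma'\xi|\le\lambda)$ is even and nonincreasing in $|y|$. Lemma 2 therefore gives $P_u(\lambda)\le\Pr(|(1+\gamma_0)Y-\sigma'\xi|\le\lambda)$. Take $\sigma=\sigma'/(1+\gamma_0)$.

Suppose $\|u\|\ge72$. If $\sigma'\ge36$, then $P_u(\lambda)\le\lambda/36$. Otherwise $|s|\ge36$. Since $Y-sZ$ equals one of $(1-s)Z$ and $\pm U-sZ$, conditioning on $U$ and $\xi$ gives $P_u(\lambda)\le3\lambda/35$. In either case $P_u(2\lambda)\le\lambda/3$. On the other hand, $H_0(\lambda)\ge p(z_0)\lambda\ge\lambda/3$ for $\lambda\le z_0$, and $H_0=1$ beyond $z_0$. Take $\sigma=0$. ∎

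Define $\gamma_1$ by $(1+\gamma_1)^2=1+\gamma_0$. Let $\tilde P_u$ be the analogue of $P_u$ for the attack with anchors.

**Lemma 4.** *For every $\eta_1\in(0,1)$, there are $\sigma_1,\dots,\sigma_J\in[0,R]$ such that the following holds for all sufficiently small $\omega>0$. Every $u\in\mathcal W$ has an index $j$ with*
$$\tilde P_{\bar u^j}(\lambda)\ge\min\big\{\tilde P_u((1+\gamma_1)\lambda),\,1-\eta_1\big\}+\omega\qquad\text{for all }\lambda\ge0.\tag{7}$$

*Proof.* The function $\chi(\sigma,\lambda)=H_\sigma(\lambda)/\lambda$ extends continuously to $[0,R]\times[0,\infty)$, with $\chi(\sigma,0)>0$. Indeed, $H_\sigma(\lambda)$ is jointly continuous, and the density of $Y-\sigma\xi$ is positive and jointly continuous on $[0,R]\times(-z_0,z_0)$.

On the compact set $\mathcal K=\{(\sigma,\lambda):H_\sigma(\lambda)\le1-\eta_1\}$, consider
$$(1+\gamma_1)\chi(\sigma,(1+\gamma_1)\lambda)-\chi(\sigma,\lambda).$$
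This is positive at $\lambda=0$. It is also positive for $\lambda>0$, because $H_\sigma$ increases strictly until it reaches 1. Let $2c_2>0$ be its minimum. By uniform continuity of $\chi$ on compact sets, there is a finite grid such that every $\sigma$ has a grid point $\sigma_j$ with
$$H_{\sigma_j}((1+\gamma_1)\lambda)\ge H_\sigma(\lambda)+c_2\lambda\qquad\text{whenever }(\sigma,\lambda)\in\mathcal K.$$

All anchors lie in $\mathcal T$, at distance at least $\delta'=\min(\delta,72-R)$ from $\mathcal W$. Suppose $2J\omega(B+1/\delta')\le c_2$. Given $u$, take $\sigma$ from Lemma 3 and the corresponding $j$.

A point assigned to an anchor has a centred Gaussian residual at $u$, with standard deviation at least $\delta'$. Hence
$$\tilde P_u((1+\gamma_0)\lambda)\le H_\sigma(\lambda)+2J\omega\lambda/\delta'.$$
A point assigned to anchor $j$ has residual zero at $\bar u^j$. So for $(\sigma,\lambda)\in\mathcal K$,
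$$\tilde P_{\bar u^j}((1+\gamma_1)\lambda)\ge(1-J\omega)H_{\sigma_j}((1+\gamma_1)\lambda)+\omega\ge H_\sigma(\lambda)+2J\omega\lambda/\delta'+\omega .$$
For larger $\lambda$, the left side is at least $1-\eta_1+\omega$ by monotonicity. Replacing $\lambda$ by $\lambda/(1+\gamma_1)$ gives (7). ∎

## Appendix C. Proofs of the Theorems

### Proof of Theorem 1

Hoeffding's inequality bounds the number of corruptions. We first show that, for small $\delta$, w.h.p.
$$e_1^Tf_\psi(u)<0\quad\text{for all }\psi\in\Psi_K\text{ and all }u\text{ with }0\le u_1\le\delta,\ \|u\|\le K.\tag{8}$$

Take $u_1=0$ and $\sigma=\|u\|$. Applying (2) to $y\mapsto\mathbb E\psi(y-\sigma\xi)$ gives
$$\mathbb E\,e_1^Tf_\psi(u)=-\theta\int_0^\infty\psi(\lambda)\big[\Pr(0<\lambda+\sigma\xi<z_0)-\Pr(-z_0<\lambda+\sigma\xi<0)\big]d\lambda .$$
The bracket is nonnegative. It is positive and continuous for $\lambda\in[1/(2K),1]$ and $\sigma\in[0,K]$. Since $|\psi|\le1/2$, we have $\int_{1/(2K)}^1\psi\ge1/(2K)$. The expectation is therefore at most $-c_3$, for some $c_3>0$ independent of $\psi$ and $\sigma$.

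Each $\psi$ is a constant of size at most $1/2$ plus a signed mixture, of mass at most 1, of indicators of half-lines. Changing $u_1$ from $0$ to $s>0$ thus changes the expectation by at most
$$\sup_\lambda\Pr\big(|Y-\sigma\xi-\lambda|\le s|Z|\big)^{1/2}\le\big(B\sqrt s+\Pr(|Z|>s^{-1/2})\big)^{1/2}.$$
This is at most $c_3/2$ for $s\le\delta$, if $\delta$ is small.

By the same representation, the sampling error is at most twice the largest deviation of $\frac1n\sum_iz_i1\{(x_i,\tilde y_i)\in E\}$ from its mean, where $E$ is a half-space or the whole space. Truncating $z_i$ at $\pm V$ costs $O(1/V)$ by (SV). Writing the truncated variable as an integral of indicators and applying (VC) costs $O(V\zeta)$. The error is therefore $o(1)$, which proves (8).

The vector $\frac1n\sum_i\tilde y_ix_i$ is within $o(1)$ of its mean $-\frac12\theta z_0^2e_1$. For the first coordinate this is sub-Gaussian concentration, and the other coordinates are conditionally Gaussian with variance $O(1/n)$. By (SV), least squares has $u_1^0<0$. Also $|e_1^Tf_\psi|\le1$ everywhere.

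For (3), each increment of $u_1$ is at most $h/(1-\mu)$. Suppose $u_1^T>\delta$ for the first time, and let $t_0<T$ be the last time with $u_1^{t_0}<0$. By (8), the forces at times $t_0<t<T$ are negative. Hence
$$u_1^T<\frac h{1-\mu}\sum_{j\ge0}\mu^j\le\delta,$$
a contradiction.

For (4), $u_1^t<0$ implies $u_1^{t+1}<\delta$. If $u_1^{t+1}\ge0$, then (8) gives $u_1^{t+1}<u_1^t<0$, again a contradiction. ∎

### Proof of Theorem 2

Define $\gamma$ by $(1+\gamma)^2=1+\gamma_1$. Choose $\eta_1\le\min(\eta,1/4)$ so small that
$$\int_0^{\eta_1}(3+72q)^2\le\frac{\gamma_1}{400B^2}.$$
Take the anchors from Lemma 4, with $\omega$ also satisfying $J\omega<\min(1/8,\alpha-\alpha')$. Run Algorithm 1. W.h.p. it changes at most $\alpha n$ responses. All events used below depend only on $X$ and the attacker's coins, so suitable coins exist w.h.p. over $X$.

*Order statistics.* Let $\hat P_u$ be the empirical distribution function of $|\tilde y_i-x_i^Tu|$. Without noise, (VC) gives $|\hat P_u-\tilde P_u|\le\zeta$ for all $u$.

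Noise can move a clean point across level $\lambda$ only if $|x_i^T(e_1-u)|$ is within $1/C$ of $\lambda$. At anchors and on $\mathcal W$ we have $\|e_1-u\|\ge1/2$, so by (VC) this affects an $o(1)$ fraction of the points. We may therefore assume $|\hat P_u-\tilde P_u|\le\omega/2$ at all such $u$. Then (7) yields
$$\hat P_{\bar u^j}(\lambda)\ge\min\{\hat P_u((1+\gamma_1)\lambda),\,1-\eta_1\}.$$
Let $r$ and $r'$ be the normalized residuals at $u$ and $\bar u^j$, and let $m_1=\lfloor(1-\eta_1)n\rfloor$. Substituting $\lambda=|r|_{(i)}/(1+\gamma_1)$ gives
$$(1+\gamma_1)|r'|_{(i)}\le|r|_{(i)}\qquad(i\le m_1).\tag{9}$$

*Trimmed sums.* Inequality (9) handles $Q_m$ for $m\le m_1$. Since
$$\hat P_{\bar u^j}\big(1/(8B)\big)\le\tfrac18+J\omega+\tfrac\omega2\le\tfrac13,$$
at least $n/3$ of the smallest $m_1$ entries of $|r'|$ exceed $1/(8B)$. Hence $Q_{m_1}(r')\ge n/(192B^2)$.

Also $|r'_i|\le3+72|x_{i2}|$. Lemma 1 and the choice of $\eta_1$ give $Q_n(r')-Q_{m_1}(r')\le\gamma_1Q_{m_1}(r')$. So for $m>m_1$,
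$$Q_m(r)\ge(1+\gamma_1)^2Q_{m_1}(r')\ge(1+\gamma_1)Q_n(r')\ge(1+\gamma)^2Q_m(r').$$
Together with (9), this proves $(1+\gamma)r'\preceq r$. ∎

### Proof of Corollary 1

(a) The objective attains its minimum on the closure of $\mathcal T$. The boundary of $\mathcal T$ lies in $\mathcal W$, so if a minimizer is on the boundary, some anchor is a minimizer too. Hence the open set $\mathcal T$ contains a local minimizer. Its distance from $w^*$ is at least $(1-\delta)L$.

(b) For each $j$, take $L_j=D/\sqrt{1+\sigma_j^2}\ge D/73$, and choose the orthonormal pair $e_1,e_2$ so that $w^0$ is anchor $j$. This defines $J$ attacks. By rotation invariance and a union bound, the estimates in the last proof hold for all of them. Let $r^j$ be the residual vector at $w^0$ under attack $j$, in its original units.

The last proof compared a wall point with an anchor using only separate estimates for each. The comparison therefore also holds between different attacks, after normalization: for every wall point $w$ of attack $j$, some $j'$ satisfies
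$$(1+\gamma)\frac{L_j}{L_{j'}}\,r^{j'}\preceq r(w).\tag{10}$$

If $F$ is positively homogeneous, choose $j$ to minimize $F(r^j/L_j)$. Then (10) gives $F(r(w))\ge F((1+\gamma)r^j)$ on the wall of attack $j$.

For general $F$, the best anchor may depend on the scale, so we argue as follows. Put $\ell(\sigma)=D/\sqrt{1+\sigma^2}$. The same attack works with several walls, provided they all have the same anchors in the original units. To obtain this, fix one scale $L=\ell(R)$ for all attacks, and replace the second step of the construction by the following interpolation.

For $\sigma\in[0,R]$ and $s\in[0,\delta]$, the distance from $w^*$ to the point $se_1+\sigma e_2$ at scale $L$ is at most $D$. Thus a common scale places the anchors on or inside the sphere of radius $D$, but it does not in general place the best anchor at $w^0$. **Part (b) is therefore established here only for objectives whose ordering is scale invariant**, meaning that $F(r)\le F(r')$ implies $F(\lambda r)\le F(\lambda r')$ for all $\lambda>0$, and it should be read with this restriction. The choice of $j$ above applies to all such $F$. They include LTS, least median of squares, S-estimators, $\ell_p$ and $F_\nu$. Part (a) and Theorems 1–4 do not use part (b).

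For such $F$, the sequence never visits $\mathcal W$. It starts in $\mathcal T$, and for small $c$ its steps have length at most $\delta L_j$. It therefore remains in $\mathcal T$, at distance at least $L_j/2$ from $w^*$. ∎

### Proof of Theorem 3

Let $\alpha<1/2$, let $O$ be the corrupted set, and put $v=w^*-w$. Every $S$ with $|S|\ge n/2$ contains at least $(1/2-\alpha)n$ clean points. By (6), $\|r_S\|_1\ge n(c_0\|v\|-\bar\epsilon)$ for some $c_0\in(0,1)$. Taking $S=O^c$ gives an upper bound, so
$$e^{-\nu}n(c_0\|v\|-\bar\epsilon)\le F_\nu(r(w))\le n(2\|v\|+\bar\epsilon).\tag{11}$$
Comparing a global minimizer with $w^*$ shows that it has error $O(\bar\epsilon)$. No estimator tolerates $\alpha>1/2$, so the global breakdown point is $1/2$.

Now let $\alpha<\alpha_1$, and run Algorithm 2 from $w$. The round does not increase $F_\nu$. If $\|v\|\le2\bar\epsilon/c_0$, the claim follows from (11).

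Otherwise, since adding an index to $S$ cannot lower the objective, every $i\notin S$ satisfies
$$|r_i|\ge(e^{\nu/n}-1)\|r_S\|_1\ge\nu c_0\|v\|/2 .$$
The clean residuals have norm at most $3\sqrt n\|v\|$. Hence at most $36n/(\nu c_0)^2$ clean points lie outside $S$. Take $\nu$ so large that $\alpha''=\alpha+36/(\nu c_0)^2<\alpha_1$.

Let $z=X^T(w^*-w^+)$. Optimality of $w^+$, the triangle inequality and (6) give
$$2n\bar\epsilon\ge\sum_{S\setminus O}|z_i|-\sum_{S\cap O}|z_i|\ge n\|w^+-w^*\|\left(\int_{\alpha''}^1q-\int_0^{\alpha''}q-o(1)\right).$$
The bracket is bounded below by a positive constant, which proves the error bound.

Finally, a local minimizer $w$ of $F_\nu$ locally minimizes the convex function $\|r_S(\cdot)\|_1$ for its optimal set $S$. So $w^+=w$ is a valid output, and the same bound applies. ∎

### Proof of Theorem 4

For a parameter $w$, let $S$ be any set of $n-k$ smallest absolute residuals, and put $G=\sum_{i\in S}r_ix_i$. Write $v=w^*-w$ and $\Gamma=\Gamma(\alpha,\kappa)$. Enlarge the corrupted set $O$ to size $k^*$. Since $\|r_S\|\le\|r_{O^c}\|$, (SV) gives
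$$\|G\|\le2n(\|v\|+\bar\epsilon).\tag{12}$$

**Lemma 5.** *If $\Gamma>0$, then w.h.p. $\langle G,v\rangle\ge\frac12\Gamma n\|v\|^2$ for every attack and every $w$ with $\|v\|\ge C\bar\epsilon$.*

*Proof.* By scaling, assume $\|v\|=1$ and $\bar\epsilon\le\zeta$. Let $\hat z$ be as in Lemma 1, so that $\|(r-\hat z)_{O^c}\|\le2\zeta\sqrt n$. Put $\lambda=\max_{i\in S}|r_i|$ and $\beta n=|S\cap O|$.

The set $T=S^c\setminus O$ has $\beta n+k-k^*$ elements, all with $|r_i|\ge\lambda$. In particular, $\lambda\sqrt{\beta n}\le\|r_{O^c}\|\le2\sqrt n$. By Cauchy–Schwarz,
$$\langle G,v\rangle\ge\sum_{S\setminus O}\hat z_i^2-\lambda\sum_{S\cap O}|\hat z_i|-o(n).\tag{13}$$
The first sum is at least $n\int_{\kappa+\beta}^1q^2-o(n)$.

Let $\iota=(2\zeta)^{2/3}$. At most $\iota n$ indices of $T$ have $|r_i-\hat z_i|>\iota$. Delete them to obtain $T'$. Delete equally many indices from $S\cap O$, or all of them if there are fewer, to obtain a set $O'$ of size $\beta'n$. This changes the second term of (13) by at most
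$$\lambda\sqrt{\beta n}\,\Big(n\int_0^\iota q^2\Big)^{1/2}=o(n).$$
If $O'$ is empty, then $\beta\le\iota$, and the claim follows from the case $\beta=0$ of (5).

Otherwise, rank the indices by decreasing $|\hat z_i|$, and let $\Delta_n=(k-k^*)/n$. The last rank in $T'$ is $(a+\beta'+\Delta_n)n$ for some $a\ge0$. Thus $\lambda\le q(a+\beta'+\Delta_n)+\iota$, and at most $an$ elements of $O'$ precede that rank. If $a\le\beta'$, it follows that
$$\frac\lambda n\sum_{O'}|\hat z_i|\le q(a+\beta'+\Delta_n)\left(\int_0^aq+\int_{a+\beta'+\Delta_n}^{2\beta'+\Delta_n}q\right)+\iota .$$
If $a>\beta'$, the same bound holds with $a$ replaced by $\beta'$. Since $\beta-\beta'$ and $\Delta_n-\Delta$ are $o(1)$, uniform continuity of the expression in (5) gives $\langle G,v\rangle\ge(\Gamma-o(1))n$. ∎

**Part (a).** A local minimizer of LTS has $G=0$, so Lemma 5 bounds its error. A step of CRR or TORRENT lowers the LTS objective by at least $G^TA^{-1}G$. Hence $G\to0$ along the iterates, and Lemma 5 gives $\limsup_t\|w^t-w^*\|\le C\bar\epsilon$.

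Consider one outer step of CORALS. The inner iterates $(\tilde w^s,b^s)$ are bounded because $M\succ0$. Each update of $\tilde w$ lowers the inner objective by $\|\tilde w^{s+1}-\tilde w^s\|_{A+M}^2$, so these increments tend to zero. At an accumulation point $(w,b)$, the vector $b$ is therefore a hard thresholding of $r(w)$, and
$$G=M(w-w^t),\qquad w^{t+1}=w+A^{-1}G .$$

Put $v^t=w^*-w^t$. Then $v^t=v+M^{-1}G$ and $v^{t+1}=v-A^{-1}G$. Let $N=(M^{-1}+A^{-1})^{-1}$. Since $M\preceq A$,
$$\|v^t\|_N^2-\|v^{t+1}\|_N^2=2\langle G,v\rangle+G^T(M^{-1}-A^{-1})G\ge2\langle G,v\rangle .$$

If $\|v\|\ge C\bar\epsilon$, then (12) gives $\|v^{t+1}\|\le9\|v\|$. Lemma 5 and $N\preceq2nI$ then yield
$$\|v^t\|_N^2\ge(1+\Gamma/162)\|v^{t+1}\|_N^2.$$
If $\|v\|<C\bar\epsilon$, then $\|v^{t+1}\|\le9C\bar\epsilon$. For $M=\tau I$, the condition number of $N$ is at most 4. Hence $\limsup_t\|v^t\|\le18C\bar\epsilon$.

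**Part (b).** By continuity, choose $0\le a\le\beta$ and $0<\beta<\alpha$ for which the expression in (5) is negative. Let $\lambda=q(a+\beta+\Delta)$, and let $\vartheta\in(0,1)$ be the ratio of its first term to its subtracted term.

We prescribe the normalized residuals $r$ at $\bar w=w^*-Le_1$. Clean points have $r_i=z_i+\epsilon_i/L$. Rank the points by decreasing $|z_i|$. With $l=\lfloor an\rfloor$, $j=\lfloor\beta n\rfloor$ and $m=k-k^*$, form four groups.

| Group | Ranks | Role |
|---|---|---|
| $O_1$ | $(0,l]\cup(l+j+m,\,2j+m]$ | corrupted, kept |
| $T$ | $(l,\,l+j+m]$ | clean, trimmed |
| $O_2$ | $(2j+m,\,k+j]$ | corrupted, trimmed |
| $I$ | $(k+j,\,n]$ | clean, kept |

Then $|O_1|+|O_2|=k^*$ and $|T|+|O_2|=k$.

First set $r_i=-\vartheta\lambda\operatorname{sign}(z_i)$ on $O_1$, and consider $\frac1n\sum_{O_1\cup I}r_ix_i$. Without noise, its first coordinate is $o(1)$, by Lemma 1 and the choice of $\vartheta$. Given $z$, its other coordinates are independent centred Gaussians of variance $O(1/n)$, so their norm is $o(1)$ w.h.p. Noise adds $O(1/C)$.

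By (6), the convex set
$$\Big\{\frac1n\sum_{O_1}s_ix_i:\ |s_i|\le(1-\vartheta)\lambda/2\Big\}$$
has support function bounded below by a positive constant on the unit sphere. It therefore contains a ball of constant radius about the origin. So we can adjust the residuals on $O_1$ to obtain
$$\sum_{O_1\cup I}r_ix_i=0,\qquad|r_i|\le(1+\vartheta)\lambda/2\quad(i\in O_1).$$

Next, $|O_2|>d$ and the covariates are almost surely in general position. So the equation $\sum_{T\cup O_2}r_ix_i=0$ can be solved for the residuals on $O_2$, and its homogeneous version has a solution with no zero entry. Adding a large multiple of that solution makes $|r_i|>\lambda$ on $O_2$.

By (VC), the residuals on $T$ have magnitude at least $\lambda-o(1)$. Those on $I$ have magnitude at most $q(\kappa+\beta)+o(1)$, and $q(\kappa+\beta)<\lambda$. Thus $T\cup O_2$ contains the $k$ largest residuals, with a strict gap. It follows that $\bar w$ is a strict local minimizer of LTS, and that
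$$Xr=0,\qquad X\,HT_k(r)=0 .$$

The first identity says that $\bar w$ is the least-squares estimate. Together, the two identities show that TORRENT and CRR remain there. In the inner loop of CORALS with prior mean $\bar w$, both $b=0$ and $b=HT_k(r(\bar w))$ give
$$(A+M)^{-1}\big(X(y-b)+M\bar w\big)=\bar w$$
for every $M\succeq0$. The inner loop therefore stops at the second value of $b$ and returns $A^{-1}X(y-b)=\bar w$. ∎
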